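\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{properties}[theorem]{Properties}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tar}{\phi_{\mathrm{tar}}}
\newcommand{\Reg}{\mathcal R_\gamma}
\DeclareMathOperator{\dv}{div}

\title{Singular minimizers of a relaxed optical flow problem\\ in image registration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haubner and Clason smoothed the $W^{1,\infty}$ penalty of an optical flow registration problem by a log-sum-exp approximation with parameter $\gamma$. They showed that the resulting problem, which also contains an $H^{1+\sigma}$ penalty, has solutions with exponentially integrable gradient. We show that this integrability cannot be improved in general. We work on a cube in dimension $d\in\{2,3\}$ with the spectral $H^{1+\sigma}$-norm, the squared $L^2$ discrepancy, and time horizon $T$. If $\gamma T>\frac1{2\sigma}\ln\frac d{d-2\sigma}$, we construct H\"older continuous images for which the global minimizer is unique and its gradient and divergence blow up logarithmically at an interior point. The optimal transformation is not Lipschitz, and the Lipschitz constants of finite element minimizers on quasi-uniform meshes grow like $\ln(1/h)$. With the weight $|x|^{-2\sigma}$ in the discrepancy, such images exist for every $\gamma>0$. Without a weight, the threshold cannot be lowered for singularities of the form we construct, except possibly at one blow-up rate.
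\end{abstract}

\section{Introduction}

In image registration one looks for a deformation that carries a given image to a target, and one would like this deformation to be bi-Lipschitz. If it is the flow of a stationary vector field, this can be enforced by penalizing the $W^{1,\infty}$-norm of the field. Haubner and Clason \cite{HC} proposed to smooth this penalty. For a least squares discrepancy, their relaxed problem is
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{v\in V}\ &F(v)\coloneqq\frac12\int_\Omega|x|^{-\lambda}\,|\phi(T,x)-\tar(x)|^2\dd x+\Reg(v)\\
\text{s.t. }&\partial_t\phi+v\cdot\nabla\phi=0\ \text{ in }(0,T)\times\Omega,\qquad\phi(0,\cdot)=\phi_0 .
\end{aligned}
\end{equation}
Here $X\coloneqq(H^{1+\sigma}(\Omega)\cap H^1_0(\Omega))^d$ with $\sigma\in(0,\frac12)$, $V\coloneqq X\cap W_0^{1,\exp}(\Omega)^d$, and
\begin{gather*}
\Reg(v)\coloneqq\beta\Psi_\gamma(v)+\frac\alpha2\|v\|_X^2,\qquad
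\Psi_\gamma(v)\coloneqq\sum_q\bigl(E_\gamma(q)+E_\gamma(-q)\bigr),\\
E_\gamma(q)\coloneqq\gamma\ln\Bigl(\frac1{|\Omega|}\int_\Omega\e^{q/\gamma}\dd x\Bigr),
\end{gather*}
where $\alpha,\beta,\gamma>0$ and $q$ runs through the functions $v_j$ and $\partial_iv_j$, $1\le i,j\le d$. The case of main interest is $\lambda=0$, but the assumptions of \cite{HC} on the discrepancy hold for every $\lambda\in[0,d)$.

It is shown in \cite{HC} that \eqref{eq:problem} has a solution for bounded images, and that suitable finite element solutions converge to a solution of the unrelaxed problem as $\gamma$ and the mesh size tend to zero. The price of smoothing is that admissible fields need not be Lipschitz, so that a transport theory for unbounded divergence is required. This leaves open whether \emph{optimal} fields ever make use of the larger space.

Scaling suggests that they do not. A change of order one in $Dv$ on a ball of radius $r$ has $H^{1+\sigma}$-energy $r^{d-2\sigma}$. Near a zero of a Lipschitz field, it changes the unweighted discrepancy only by $O(r^d)$. This comparison fails, however, if the field is already singular. The flow of $v(x)\approx c\,x\ln(1/|x|)$ expands the ball to radius $r^{\exp(-cT)}$, so that the discrepancy can pay for the singularity at all small scales once $d\e^{-cT}<d-2\sigma$. The contribution $r^{d-c/\gamma}$ of $\Psi_\gamma$ is of lower order if $c<2\sigma\gamma$. Both conditions can be met precisely if
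\begin{equation}\label{eq:threshold}
\gamma T>\tau_*\coloneqq\frac1{2\sigma}\ln\frac d{d-2\sigma}.
\end{equation}
One has $\tau_*<\ln2$ for $d=2$ and $\tau_*<\ln\frac32$ for $d=3$.

We prove that this mechanism produces global minimizers. We take $\Omega=(-1,1)^d$, $d\in\{2,3\}$, and equip $X$ with the spectral norm; no particular $H^{1+\sigma}$-norm is fixed in \cite{HC}. If $\lambda=0$ and \eqref{eq:threshold} holds, then for all $\alpha,\beta>0$ there are H\"older continuous images for which \eqref{eq:problem} has a unique solution $\bar v$, and
\begin{equation}\label{eq:singularity}
\bar v(0)=0,\qquad D\bar v(x)=c\ln\frac1{|x|}\,\bigl(I+o(1)\bigr)\quad\text{as }x\to0
\end{equation}
for some $c>0$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:cases}). For $d=3$ and larger $\gamma T$, one can take $\phi_0(x)=|x|^2$ and a Lipschitz target. For $\lambda=2\sigma$, no condition on $\gamma T$ is needed. In these examples the optimal transformation is not Lipschitz, and $\dv\bar v$ lies in no Orlicz space smaller than $L_{\exp}(\Omega)$. The Lipschitz regularity provided by discretization on quasi-uniform meshes deteriorates at the exact rate $\ln(1/h)$ (Corollary~\ref{cor:fem}). Conversely, for $\lambda=0$ and bounded images, a minimizer satisfying \eqref{eq:singularity} with $c\ne2\sigma\gamma$ can exist only if $\gamma T\ge\tau_*$ (Proposition~\ref{prop:necessity}).

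For \emph{prescribed} vector fields, the effect of exponential integrability is well understood. Clop, Jiang, Mateu and Orobitg \cite{CJMO} proved well-posedness of the transport equation for subexponentially integrable divergence and showed that their condition is nearly optimal. The loss of regularity along log-Lipschitz flows is classical \cite{BC}, and the Sobolev regularity of flows with exponentially integrable gradient is studied in \cite{ANS,BN}. These works do not address whether such fields can be optimal. Positive results on the Lipschitz regularity of optimal fields in a different class of control problems were obtained by Bonnet and Rossi \cite{BR}. We are not aware of an earlier singular minimizer for \eqref{eq:problem}.

The proof borrows three ideas. Starting from a singular map and fitting the variational problem to it is the usual route to counterexamples in regularity theory; see, e.g., \cite{GT,SY}. In our case only the two images can be fitted, so the field itself has to be found from a nonlinear, nonlocal equation. Absorbing the nonlinearity of the state equation into a Hilbert space penalty is familiar from source conditions \cite{EKN} and from global optimality conditions in optimal control \cite{ADH}. Finally, we compare flows by means of maximal functions, following Crippa and De Lellis \cite{CDL}. What makes these ideas applicable is a profile that switches the singularity on so slowly that the nonlinearity is small at every scale, although the deformation is large.

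\subsection*{Overview}
Section~\ref{sec:framework} lists four properties of a vector field that make it the unique minimizer for a suitable pair of images. Section~\ref{sec:linear} introduces the profile and proves a linear estimate. In Section~\ref{sec:construction} we construct a field with the first three properties, and in Section~\ref{sec:flows} we verify the fourth. Section~\ref{sec:results} contains the main theorem, its consequence for discretizations, and the necessity of the threshold. A kernel estimate is proved in the appendix.

\section{A framework for global optimality}\label{sec:framework}

\subsection{Setting}
Throughout, $d\in\{2,3\}$, $\Omega=(-1,1)^d$, $T,\alpha,\beta,\gamma>0$, $\sigma\in(0,\frac12)$, and
\begin{equation}\label{eq:norm}
\|v\|_X\coloneqq\|(-\Delta_D)^{(1+\sigma)/2}v\|_{L^2(\Omega)},
\end{equation}
where $\Delta_D$ is the Dirichlet Laplacian. On $X$, this norm is equivalent to the Sobolev--Slobodeckij norm. We abbreviate
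\[
a\coloneqq d-2\sigma>1,\qquad\nu\coloneqq4-d\in\{1,2\}.
\]
Matrices carry the operator norm, $B_r$ is the ball of radius $r$ about the origin, and $\asymp$ denotes two-sided bounds up to constants.

A field $v\in V$, extended by zero, is log-Lipschitz. It generates a flow $\Phi^v_t$ of homeomorphisms of $\overline\Omega$, and the state in \eqref{eq:problem} is $\phi(T,\cdot)=\phi_0\circ\Phi_T^{-v}$; see \cite[Sec.~1.1 and Thm.~F]{ANS}. Since $\Reg$ is even, it is convenient to construct $u=-\bar v$.

\subsection{From vector fields to images}
Let $c>0$ and $s\in(0,a)$. We consider a field $u\in V$ with flow $Y_t\coloneqq\Phi^u_t$, a force $f\in L^1(\Omega)^d$, and a weight $p$. We set
\[
\varrho(y)\coloneqq|Y_T(y)|,\qquad R_w(y)\coloneqq\frac{|\Phi^w_T(y)|^s}{\varrho(y)^s}-1\quad\text{for }w\in V.
\]

\begin{properties}[singularity, subgradient, nonlinearity]~
\begin{enumerate}[label=(\textsc p\arabic*)]
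\item\label{P1} We have $u(0)=0$ and $Du(x)=-c\ln(1/|x|)(I+o(1))$ as $x\to0$.
\item\label{P2} The functions $\varrho$ and $p$ are positive and locally Lipschitz on $\overline\Omega\setminus\{0\}$, with $|\nabla\ln\varrho|+|\nabla\ln p|\le C/|y|$. As $y\to0$,
\[
\varrho(y)=|y|^{\e^{cT}+o(1)},\qquad p(y)=|y|^{a\e^{cT}-d+o(1)}.
\]
\item\label{P3} For all $w\in V$,
\[
\Reg(w)\ge\Reg(u)+\int_\Omega f\cdot(w-u)\dd x+\frac\alpha2\|w-u\|_X^2.
\]
\item\label{P4} There is $C_*>0$ such that, for all $w\in V$,
\[
\frac1s\int_\Omega R_w\,p\dd y+\int_\Omega f\cdot(w-u)\dd x\ge-\frac\alpha4\|w-u\|_X^2-(\nu-1)C_*\int_\Omega\min\{1,R_w^2\}\,p\dd y.
\]
\end{enumerate}
\end{properties}

The first integral in \ref{P4} exists by \ref{P2}, since $s<a$. The last term is present only for $d=2$.

\begin{lemma}\label{lem:images}
Let \ref{P1}--\ref{P4} hold, let $\lambda\in[0,d)$, and assume that
\begin{equation}\label{eq:kappa}
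\kappa\coloneqq(a-\nu s)\e^{cT}-(d-\lambda)>0.
\end{equation}
Then there are $A>0$, with $A=1$ if $d=3$, and a H\"older continuous $\tar$ such that, for $\phi_0(x)=A|x|^s$ and $\bar v\coloneqq-u$,
\begin{equation}\label{eq:growth}
F(v)\ge F(\bar v)+\frac\alpha4\|v-\bar v\|_X^2\qquad\text{for all }v\in V.
\end{equation}
If $\kappa>1$ and $s\ge1$, then $\tar$ is Lipschitz continuous.
\end{lemma}

\begin{proof}
By \ref{P2}, the function $|y|^\lambda p\varrho^{-\nu s}=|y|^{\kappa+o(1)}$ is bounded. If $d=2$, we can therefore choose $A$ such that $A^2|y|^{-\lambda}\varrho^{2s}\ge2C_*p$. If $d=3$, let $A=1$. Define
\[
\tar(y)\coloneqq A\varrho(y)^s-\frac{|y|^\lambda p(y)}{sA\varrho(y)^s}.
\]
By \ref{P2}, this function tends to zero at the origin, and $|\nabla\tar(y)|\le|y|^{\min\{s\e^{cT},\kappa\}-1+o(1)}$. Hence $\tar\in W^{1,q}(\Omega)$ for some $q>d$, and we can take $q=\infty$ if $\kappa>1$ and $s\ge1$.

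We have $\phi_0\circ\Phi_T^w-\phi_0\circ Y_T=A\varrho^sR_w$. Expanding the square gives
\[
F(-w)-F(-u)=\frac1s\int_\Omega R_w\,p\dd y+\frac{A^2}2\int_\Omega|y|^{-\lambda}\varrho^{2s}R_w^2\dd y+\Reg(w)-\Reg(u).
\]
Now \eqref{eq:growth} follows from \ref{P3}, \ref{P4}, and the choice of $A$.
\end{proof}

\section{Radial profile and linear estimates}\label{sec:linear}

In Sections~\ref{sec:linear}--\ref{sec:flows} we fix $c\in(0,2\sigma\gamma)$ and $s\in(0,a)$. We choose $\varepsilon\in(0,\frac12)$ and $\vartheta\in(0,a-1)$ such that
\begin{equation}\label{eq:eps}
(1+\varepsilon)c/\gamma\le2\sigma-2\vartheta.
\end{equation}
The construction depends on a parameter $\mu\in(0,\vartheta]$, which is always assumed to be sufficiently small in terms of the fixed parameters. Constants may depend on the fixed parameters, but \emph{not on $\mu$} or on the vector fields under consideration.

\subsection{The profile}
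For $0<r\le2$, let
\[
\omega(r)\coloneqq\frac{c\mu}{\mu+(r/2)^\mu},\qquad
L(r)\coloneqq\int_r^2\omega(t)\frac{\dd t}t=\frac c\mu\ln\frac{1+\mu(2/r)^\mu}{1+\mu}.
\]
We write $\omega(x)$ and $L(x)$ for $\omega(|x|)$ and $L(|x|)$. Both functions are decreasing, $\omega\le c$, $L(r)\le c\ln(2/r)$, and $L(r)/\ln(1/r)\to c$ as $r\to0$. Moreover, $r|\omega'|=\mu\omega(1-\omega/c)$, so that
\begin{equation}\label{eq:omega}
\omega(r)\le\omega(r')(r'/r)^\mu\quad\text{for }r\le r',\qquad\omega(2)\le c\mu.
\end{equation}
In particular, $\omega$ and $L$ tend to zero locally uniformly on $(0,2]$ as $\mu\to0$. The inequality $t/(1+t)\le\ln(1+t)$ with $t=\mu(2/r)^\mu$ gives $\omega\le\mu(L+c)$. Consequently,
\begin{equation}\label{eq:delta}
\delta(r)\coloneqq\sup_{0<t\le\min\{r,2\}}\Bigl(\frac{\omega(t)}{1+L(t)}+\frac{t|\omega'(t)|}{\omega(t)}\Bigr)
\quad\text{satisfies}\quad\delta\le C\mu,\quad\lim_{r\to0}\delta(r)=0.
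\end{equation}

\subsection{The linearized regularization term}
Let
\[
\mathcal L\coloneqq\alpha(-\Delta_D)^{1+\sigma}+\beta_0(I-\Delta_D),\qquad\beta_0\coloneqq\frac{2\beta}{\gamma|\Omega|}.
\]
This operator is an isomorphism from $X$ to $X^*$. The function $|x|^{-1-2\sigma}$ belongs to $L^{q_0}(\Omega)$ for some $q_0>2d/(d+2)$, and $L^{q_0}(\Omega)^d\hookrightarrow X^*$. For $g\in L^{q_0}(\Omega)^d$, expansion in sine series shows that $\mathcal L^{-1}g=\Gamma*\tilde g$ on the torus $\R^d/4\mathbb Z^d$. Here $\tilde g$ is the extension of $g$ by odd reflection across the faces of $\Omega$, and $\Gamma$ is the kernel of the Fourier multiplier $(\alpha|\xi|^{2+2\sigma}+\beta_0(1+|\xi|^2))^{-1}$. The following estimate is proved in Appendix~\ref{app:kernel}.

\begin{lemma}\label{lem:kernel}
The kernel $\Gamma$ belongs to $W^{2,1}$ and is smooth away from the origin of the torus. There is $k>0$ such that, for $0<|z|_\infty\le2$,
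\[
|D^2\Gamma(z)|\le C|z|^{-a},\qquad\bigl|\nabla\Gamma(z)+kz|z|^{-a}\bigr|\le C|z|^{1-a+\vartheta}.
\]
\end{lemma}

Our model force is
\[
f_*(z)\coloneqq-k_*\,\omega(z)\,z|z|^{-2-2\sigma},\qquad k_*\coloneqq\frac d{k|S^{d-1}|}.
\]

\begin{lemma}\label{lem:linear}
There is a constant $K\ge1$ with the following property. Let $\eta\colon(0,2]\to[0,1]$ and $g$ be measurable with $|g(z)-f_*(z)|\le\eta(|z|)\omega(z)|z|^{-1-2\sigma}$. Then $u=\mathcal L^{-1}g$ satisfies
\[
|D^2u(x)|\le K\frac{\omega(x)}{|x|},\qquad|Du(x)+L(x)I|\le K\omega(x)+K\int_{|x|}^2\eta(r)\omega(r)\frac{\dd r}r .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:omega},
\begin{equation}\label{eq:gbound}
|g(z)|\le C\omega(x)\max\{1,|x|/|z|\}^\vartheta|z|^{-1-2\sigma}\qquad\text{for all }x,z\in\Omega\setminus\{0\}.
\end{equation}
The right-hand side is integrable near $z=0$, since $\vartheta<a-1$. If $z^*$ is a nontrivial mirror image of $z\in\Omega$, then its distance on the torus from $x\in\Omega$ is at least $\max\{|x-z|,1-|z|\}$. Hence $|D^2u(x)|\le C\int_\Omega|x-z|^{-a}|g(z)|\dd z$. We insert \eqref{eq:gbound} and extend the integral to $\R^d$, where the integrand decays like $|z|^{-d-1}$. Scaling then yields the first estimate.

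The mirror images contribute at most $C\omega(2)\le C\omega(x)$ to $Du(x)$. Indeed, the kernel is bounded for $|z|<\frac12$ and $\|g\|_{L^1}\le C\omega(2)$, while $|g(z)|\le C\omega(2)$ for $|z|\ge\frac12$. It remains to consider $\int_\Omega g(z)\otimes\nabla\Gamma(x-z)\dd z$. By \eqref{eq:gbound} and scaling, the region $|z|<2|x|$ contributes $O(\omega(x))$. For $|z|\ge2|x|$, Lemma~\ref{lem:kernel} gives
\[
\bigl|\nabla\Gamma(x-z)-kz|z|^{-a}\bigr|\le C|x||z|^{-a}+C|z|^{1-a+\vartheta},
\]
and both error terms again contribute $O(\omega(x))$. Thus
\[
Du(x)=k\int_{\Omega\setminus B_{2|x|}}g(z)\otimes z|z|^{-a}\dd z+O(\omega(x)).
\]
Replacing $g$ by $f_*$ costs at most $C\int_{|x|}^2\eta\omega\dd r/r$. Replacing the domain of integration by $B_2\setminus B_{|x|}$ then costs $O(\omega(x))$. By the choice of $k_*$, the resulting term equals $-L(x)I$.
\end{proof}

\section{Construction of the vector field}\label{sec:construction}

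\subsection{A class of symmetric sinks}
With $K$ from Lemma~\ref{lem:linear}, let $\mathcal K$ be the set of all $u\in C(\overline\Omega)^d\cap W^{2,\infty}_{\mathrm{loc}}(\overline\Omega\setminus\{0\})^d$ that vanish on $\partial\Omega$, satisfy $u(Qx)=Qu(x)$ for all signed permutation matrices $Q$, and obey
\begin{equation}\label{eq:class}
|D^2u(x)|\le K\frac{\omega(x)}{|x|},\qquad|Du(x)+L(x)I|\le\varepsilon L(x)+K\omega(x).
\end{equation}
This set contains $\mathcal L^{-1}f_*$, is convex, and is compact in $C(\overline\Omega)^d$. Uniform convergence in $\mathcal K$ implies locally uniform convergence of the gradients on $\overline\Omega\setminus\{0\}$.

For $u\in\mathcal K$ with flow $Y_t$, we define
\begin{gather*}
\ell\coloneqq-\tfrac1d\dv u,\qquad m\coloneqq\ell+\tfrac1T,\\
\Lambda_t(z)\coloneqq\int_0^t\ell(Y_{t'}z)\dd t',\qquad\Theta_t(z)\coloneqq\int_0^tm(Y_{t'}z)\dd t'.
\end{gather*}
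Note that $\Theta_t-1\le\Lambda_t\le\Theta_t$ for $t\in[0,T]$. We further set
\[
\tau(l,t)\coloneqq\int_0^{T-t}\e^{-alt'}\dd t',\qquad N(x)\coloneqq\frac{k_*\,\omega(x)}{\tau(\ell(x),0)}.
\]

\begin{lemma}\label{lem:flow}
Let $u\in\mathcal K$, $z\in\overline\Omega\setminus\{0\}$, and $t\in[0,T]$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $m\ge\frac1{2T}$, $m\asymp1+L$, $N\asymp\omega m$, and
\[
|Du+\ell I|+|x|^{-1}|u+\ell x|+|x||\nabla\ell|\le C\omega.
\]
\item We have $\det DY_t(z)=\e^{-d\Lambda_t}$, $|DY_t(z)|\le C\e^{-\Theta_t}$, and $|Y_tz|\asymp\e^{-\Theta_t}|z|$. In particular, $|Y_tz|\le C_1|z|$ for a constant $C_1$.
\item With $\delta_z\coloneqq\delta(C_1|z|)$,
\[
|\e^{\Lambda_t}DY_t(z)-I|+|z|^{-1}|\e^{\Lambda_t}Y_tz-z|\le C\delta_z\Theta_t.
\]
\item Each $b\in\{\omega,m,N\}$ satisfies $|\nabla\ln b(x)|\le C\delta(|x|)/|x|$ and
\[
|\ln b(Y_tz)-\ln b(z)|\le C\delta_z\Theta_t.
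\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:class}, $|\ell-L|\le\varepsilon L+K\mu(L+c)$, which gives the bounds for $m$. For $l\ge-\frac1{2T}$, we have
\begin{equation}\label{eq:tau}
\tau(l,0)\asymp(l+1/T)^{-1},\qquad|\partial_l\tau(l,t)|\le C(l+1/T)^{-2}.
\end{equation}
Hence $N\asymp\omega m$. The bound for $\nabla\ell$ is contained in \eqref{eq:class}.

The average of $Du(Qx)=QDu(x)Q^\top$ over all signed permutations $Q$ is $-\ell(x)I$. The points $x$ and $Qx$ can be joined by a path of length at most $C|x|$ on the surface $\{|\cdot|_\infty=|x|_\infty\}$. Thus \eqref{eq:class} and \eqref{eq:omega} yield $|Du+\ell I|\le C\omega$. By symmetry, $u(0)=0$. Since $|Du(tx)-Du(x)|\le C\omega(x)t^{-\mu}\ln(1/t)$ for $t\in(0,1)$, integration in $t$ gives $|u+\ell x|\le C\omega|x|$. This proves (i).

Each of the quantities $U_t=\e^{\Lambda_t}DY_t(z)$ and $U_t=\e^{\Lambda_t}Y_tz$ satisfies $|\dot U_t|\le C\omega(Y_tz)|U_t|$ by (i). Since $\omega\le c$, Gr\"onwall's inequality gives
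\[
|U_t|\asymp|U_0|,\qquad|U_t-U_0|\le C|U_0|\int_0^t\omega(Y_{t'}z)\dd t'.
\]
The first relation and Liouville's formula prove (ii). The second proves (iii), because $\omega\le C\delta_zm$ along the trajectory. The gradient bound in (iv) follows from \eqref{eq:delta}, (i), and \eqref{eq:tau}. Integrating it along the trajectory and using $|u(x)|\le Cm(x)|x|$ completes the proof.
\end{proof}

\subsection{The force exerted by the images}
For $u\in\mathcal K$, we define
\begin{align}
p[u](y)&\coloneqq N(Y_Ty)\,|Y_Ty|^{-2\sigma}\det DY_T(y),\label{eq:p}\\
f[u](z)&\coloneqq-\int_0^TN(Y_tz)\,\det DY_t(z)\,DY_t(z)^\top\frac{Y_tz}{|Y_tz|^{2+2\sigma}}\dd t.\label{eq:f}
\end{align}
As \eqref{eq:adjoint} below shows, $-f[u]$ represents the linearization at $w=u$ of the first term in \ref{P4} for $p=p[u]$. The function $N$ is chosen so that the leading part of $f[u]$ does not depend on $u$.

\begin{lemma}\label{lem:force}
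For all $u\in\mathcal K$, we have $|f[u](z)-f_*(z)|\le C\delta_z\,\omega(z)|z|^{-1-2\sigma}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flow}(ii)--(iv) and homogeneity, the integrand in \eqref{eq:f} equals
\[
N(z)|z|^{-1-2\sigma}\,\e^{-a\Lambda_t}\Bigl(\frac z{|z|}+O\bigl(\delta_z\Theta_t\e^{C\mu\Theta_t}\bigr)\Bigr).
\]
We have $\mathrm dt=\mathrm d\Theta_t/m(Y_tz)\le\e^{C\mu\Theta_t}\mathrm d\Theta_t/m(z)$ and $N\asymp\omega m$. The error term therefore contributes at most $C\delta_z\omega(z)|z|^{-1-2\sigma}$.

For the main term, the identity $\partial_t\tau-al\tau=-1$ gives
\[
\frac{\mathrm d}{\mathrm dt}\Bigl(\e^{-a\Lambda_t}\tau(\ell(Y_tz),t)\Bigr)=\e^{-a\Lambda_t}\Bigl(-1+\partial_l\tau\,\frac{\mathrm d}{\mathrm dt}\ell(Y_tz)\Bigr).
\]
The last product is $O(\delta_z)$ by \eqref{eq:tau}, since $|\frac{\mathrm d}{\mathrm dt}\ell(Y_tz)|\le C\omega m\le C\delta_zm^2$ at $Y_tz$. Integrating over $[0,T]$, we obtain
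\[
\int_0^T\e^{-a\Lambda_t}\dd t=\tau(\ell(z),0)\bigl(1+O(\delta_z)\bigr).
\]
The claim follows from the definition of $N$.
\end{proof}

\subsection{The exponential term}
Let $u\in\mathcal K$, and let $q$ be one of the functions $u_j$, $\partial_iu_j$. By \eqref{eq:eps} and \eqref{eq:class},
\begin{equation}\label{eq:exp}
\e^{|q(x)|/\gamma}\le C|x|^{-2\sigma+2\vartheta}.
\end{equation}
In particular, $\Psi_\gamma(u)<\infty$. We set
\begin{gather*}
S_q(t)\coloneqq\frac{\e^{t/\gamma}}{\int_\Omega\e^{q/\gamma}\dd x}-\frac{\e^{-t/\gamma}}{\int_\Omega\e^{-q/\gamma}\dd x},\\
B(u)_j\coloneqq S_{u_j}(u_j)-\sum_{i=1}^d\partial_i\bigl(S_{\partial_iu_j}(\partial_iu_j)\bigr).
\end{gather*}
By \eqref{eq:class} and \eqref{eq:exp}, $S_q(q)\in W^{1,q_0}(\Omega)$. We apply Jensen's inequality to the probability measures proportional to $\e^{\pm q/\gamma}\dd x$ and integrate by parts. This gives
\begin{equation}\label{eq:subgradient}
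\Psi_\gamma(w)\ge\Psi_\gamma(u)+\int_\Omega B(u)\cdot(w-u)\dd x\qquad\text{for all }w\in V.
\end{equation}

\begin{lemma}\label{lem:remainder}
Let $\mathcal N(u)\coloneqq\beta B(u)-\beta_0(u-\Delta u)$. There are numbers $\eta_\mu$ with $\eta_\mu\to0$ as $\mu\to0$ such that, for all $u\in\mathcal K$,
\[
|\mathcal N(u)(x)|\le\eta_\mu\,\omega(x)|x|^{-1-2\sigma+\vartheta}.
\]
\end{lemma}

\begin{proof}
All limits in this proof are for $\mu\to0$ and are uniform in $u\in\mathcal K$. From \eqref{eq:omega} and $L(r)\le\omega(r)\ln(2/r)$, we obtain
\[
|u(x)|\le C(L(x)+\omega(x))|x|\le C\omega(2)\to0.
\]
By \eqref{eq:class}, $Du\to0$ locally uniformly away from the origin. Together with \eqref{eq:exp}, this implies $\int_\Omega\e^{\pm q/\gamma}\dd x\to|\Omega|$ and
\[
\sup_{x\in\Omega\setminus\{0\}}|x|^{2\sigma-\vartheta}\,\bigl|\beta S_q'(q(x))-\beta_0\bigr|\to0.
\]
Since $|D^2u|\le K\omega/|x|$, this bounds the second order terms of $\mathcal N(u)$.

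For $q=u_j$, the two integrals in $S_q$ agree because $u$ is odd. Hence $S_q(0)=0$, and $|\beta S_q(q)-\beta_0q|\le o(1)\|u\|_{L^\infty}\le o(1)\omega(2)$. This bounds the remaining terms.
\end{proof}

\subsection{Fixed point argument}

\begin{proposition}\label{prop:fixed}
There is $u\in\mathcal K\cap V$ such that \ref{P1}--\ref{P3} hold with $f=f[u]$ and $p=p[u]$.
\end{proposition}

\begin{proof}
For $u\in\mathcal K$, let $\mathcal T(u)\coloneqq\mathcal L^{-1}(f[u]-\mathcal N(u))$. By Lemmas~\ref{lem:force} and \ref{lem:remainder}, Lemma~\ref{lem:linear} applies with
\[
\eta(r)=C\delta(C_1r)+\eta_\mu r^\vartheta.
\]
For small $\mu$ we have $\eta\le\varepsilon/K$, so that $\mathcal T(u)$ satisfies \eqref{eq:class}. It lies in $X$, and all operations commute with the symmetries of the cube. Hence $\mathcal T(\mathcal K)\subset\mathcal K\cap V$.

Let $u_n\to u$ in $\mathcal K$. Then $f[u_n]\to f[u]$ pointwise away from the origin. By \eqref{eq:exp} and the divergence form of $B$, also $\mathcal N(u_n)\to\mathcal N(u)$ in the sense of distributions. Both sequences are bounded by $C|x|^{-1-2\sigma}$ and therefore converge weakly in $L^{q_0}(\Omega)^d$. Thus $\mathcal T(u_n)\rightharpoonup\mathcal T(u)$ in $X$, and the convergence is uniform since $\mathcal K$ is compact.

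Schauder's theorem now yields a fixed point $u$. It satisfies
\[
\alpha(u,\psi)_X+\beta\int_\Omega B(u)\cdot\psi\dd x=\int_\Omega f[u]\cdot\psi\dd x\qquad\text{for all }\psi\in X.
\]
Together with \eqref{eq:subgradient}, this gives \ref{P3}. As $r\to0$, we have $\eta(r)\to0$ and $L(r)\to\infty$. Lemma~\ref{lem:linear} therefore shows that $Du=-L\,(I+o(1))$, which is \ref{P1}.

By \ref{P1} and $|Y_ty|\le C_1|y|$, we have $\frac{\mathrm d}{\mathrm dt}\ln\ln(1/|Y_ty|)=c+o(1)$ uniformly on $[0,T]$ as $y\to0$. This gives the asymptotics of $\varrho$. Those of $p$ follow from $\det DY_T\asymp(\varrho/|y|)^d$ and $N(x)=|x|^{o(1)}$. Finally,
\[
\ln p=\ln N\circ Y_T-2\sigma\ln\varrho-d\Lambda_T.
\]
The gradient bounds in \ref{P2} follow from the chain rule, since $|DY_t(y)|\le C|Y_ty|/|y|$ and $|\nabla\ell(x)|+|\nabla\ln N(x)|\le C/|x|$.
\end{proof}

\section{Comparison of flows}\label{sec:flows}

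This section verifies \ref{P4}. Let $u$, $f$, and $p$ be as in Proposition~\ref{prop:fixed}, and let $\mathrm d\pi\coloneqq p\dd y$. By \eqref{eq:p}, the image of $\pi$ under $Y_T$ is $N(x)|x|^{-2\sigma}\dd x$.

We first consider a competitor $w\in C^\infty(\overline\Omega)^d$ that vanishes on $\partial\Omega$. Let $Z_t$ be its flow, and let $\psi\coloneqq w-u$. We put $\psi_0\coloneqq\psi(0)$ if $d=2$ and $\psi_0\coloneqq0$ if $d=3$. With the Hardy--Littlewood maximal operator $M$, let
\[
g(x)\coloneqq M(|D\psi|1_\Omega)(x)+\frac{|\psi(x)-\psi_0|}{|x|}.
\]
This function is locally bounded on $\overline\Omega\setminus\{0\}$. The standard pointwise estimates (see, e.g., \cite{Haj}) give
\begin{equation}\label{eq:maximal}
|D\psi(x)|\le g(x),\qquad|\psi(x)-\psi(x')|\le C|x-x'|\bigl(g(x)+g(x')\bigr)
\end{equation}
for $x,x'\in\Omega\setminus\{0\}$. Moreover,
\begin{equation}\label{eq:hardy}
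\int_\Omega g^2|x|^{-2\sigma}\dd x\le C\int_\Omega|D\psi|^2|x|^{-2\sigma}\dd x\le C\|\psi\|_X^2,\qquad|\psi_0|\le C\|\psi\|_X.
\end{equation}
The first inequality combines the boundedness of $M$ on $L^2(|x|^{-2\sigma}\dd x)$ \cite[Ch.~V]{Stein} with the one-dimensional Hardy inequality on rays from the origin. For $d=2$, the latter uses that $\psi-\psi_0$ vanishes at the origin and $2+2\sigma>d$. For $d=3$, it uses that $\psi$ vanishes on $\partial\Omega$ and $2+2\sigma<d$. The second inequality is the fractional Hardy inequality \cite{Herbst} for $D\psi\in H^\sigma$. The bound for $\psi_0$ is the Sobolev embedding in the plane.

\subsection{Estimates along trajectories}
For $y\in\Omega\setminus\{0\}$, we write $Y_t=Y_t(y)$ and $Z_t=Z_t(y)$, and we set
\[
\rho_t\coloneqq\sup_{t'\le t}\frac{|Z_{t'}-Y_{t'}|}{|Y_{t'}|}.
\]
Let $t_*=t_*(y)$ be the largest $t\in[0,T]$ with $\rho_t\le\frac12$ and $\int_0^tg(Z_{t'})\dd t'\le1$. We define
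\[
G(y)\coloneqq\int_0^Tg(Y_t)\dd t+\int_0^{t_*}g(Z_t)\dd t,\qquad H(y)\coloneqq\frac{|\psi_0|}{(1+L(Y_T))\,|Y_T|}.
\]
Let $\Xi_t\coloneqq\Theta_T(y)-\Theta_t(y)=\Theta_{T-t}(Y_t)$. By Lemma~\ref{lem:flow}(iv), $1/m(Y_t)\le\e^{C\mu\Xi_t}/m(Y_T)$. Since $\dot\Xi_t=-m(Y_t)$, it follows that
\begin{equation}\label{eq:time}
\int_0^T\e^{-\Xi_t/2}\dd t\le\frac C{m(Y_T)}.
\end{equation}

The next estimate is the point where the slow onset of the singularity yields a small factor.

\begin{lemma}\label{lem:G}
It holds that $\int_\Omega G^2\dd\pi\le C\mu\|\psi\|_X^2$.
\end{lemma}

\begin{proof}
We treat the second term of $G$. The first is handled in the same way, with $Y_t$ in place of $Z_t$ and $T$ in place of $t_*$. By \eqref{eq:p} and Lemma~\ref{lem:flow},
\[
\frac{p(y)}{m(Y_T)}\le C\omega(Y_T)|Y_T|^{-2\sigma}\det DY_T\le C\e^{-(a-C\mu)\Xi_t}\,\omega(Y_t)|Y_t|^{-2\sigma}\det DY_t.
\]
Since $a>1$, the Cauchy--Schwarz inequality and \eqref{eq:time} give
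\begin{equation}\label{eq:CS}
\Bigl(\int_0^{t_*}g(Z_t)\dd t\Bigr)^2p(y)\le C\int_0^{t_*}g(Z_t)^2\,\e^{-\Xi_t/4}\,\omega(Y_t)|Y_t|^{-2\sigma}\det DY_t\dd t.
\end{equation}

Let $t\le t_*$. Then $|Z_t|\asymp|Y_t|$, and hence $\omega(Z_t)\asymp\omega(Y_t)$. By Liouville's formula, \eqref{eq:maximal}, and $|\nabla\ell|\le C/|x|$,
\[
\Bigl|\ln\frac{\det DZ_t}{\det DY_t}\Bigr|\le\int_0^t\Bigl(|\dv\psi(Z_{t'})|+d\,|\ell(Z_{t'})-\ell(Y_{t'})|\Bigr)\dd t'\le C.
\]
For $t'\ge t$, we have $|Y_{t'}|\le C_1|Y_t|\le2C_1|Z_t|$. Since $m\asymp1+L$ and $-c\le rL'\le0$, this implies $\Xi_t\ge4c_1(1+L(Z_t))(T-t)$ for a constant $c_1>0$.

We integrate \eqref{eq:CS} over $y$ and substitute $z=Z_t(y)$ for each $t$. The result is bounded by
\[
C\int_\Omega\int_0^Tg(z)^2\omega(z)|z|^{-2\sigma}\e^{-c_1(1+L(z))(T-t)}\dd t\dd z\le C\int_\Omega\frac{\omega}{1+L}\,g^2|z|^{-2\sigma}\dd z.
\]
The claim follows from \eqref{eq:delta} and \eqref{eq:hardy}.
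\end{proof}

The linearizations of $Z_T-Y_T$ and of $R_w/s$ are
\[
\xi(y)\coloneqq\int_0^TDY_{T-t}(Y_t)\,\psi(Y_t)\dd t,\qquad P(y)\coloneqq\frac{Y_T\cdot\xi(y)}{|Y_T|^2}.
\]
We substitute $z=Y_t(y)$ and use $\det DY_T(y)=\det DY_{T-t}(z)\det DY_t(y)$. Comparing with \eqref{eq:p} and \eqref{eq:f}, we find
\begin{equation}\label{eq:adjoint}
\int_\Omega P\dd\pi=-\int_\Omega f\cdot\psi\dd x.
\end{equation}

\begin{lemma}\label{lem:pointwise}
There is a constant $\varepsilon_0\in(0,1)$ such that
\begin{equation}\label{eq:taylor}
|R_w/s-P|\le C(G+H)^2\qquad\text{wherever }G+H\le\varepsilon_0.
\end{equation}
On all of $\Omega\setminus\{0\}$, we have
\begin{equation}\label{eq:lower}
R_w/s-P\ge-C\bigl(G^2+\min\{H,H^2\}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flow}(ii), $|DY_{t-t'}(Y_{t'})|\le C|Y_t|/|Y_{t'}|$ for $t'\le t$, and $|Y_t|^{-1}\le C\e^{-\Xi_t}|Y_T|^{-1}$. With \eqref{eq:time}, we obtain
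\[
\int_0^T\frac{|\psi(Y_t)|}{|Y_t|}\dd t\le G+CH,\qquad\text{and hence}\qquad|P|\le C(G+H).
\]
For $t\le t_*$, the difference $e_t\coloneqq Z_t-Y_t$ satisfies, by \eqref{eq:class} and \eqref{eq:maximal},
\[
\bigl|\dot e_t-Du(Y_t)e_t-\psi(Y_t)\bigr|\le C|Y_t|\,\rho_t\bigl(\rho_t+g(Y_t)+g(Z_t)\bigr).
\]
Duhamel's formula gives $\rho_t\le C_2(G+H)+C_2\rho_t(\rho_t+G)$ on $[0,t_*]$.

Suppose that $G+H\le\varepsilon_0$ with $\varepsilon_0$ small. Since $\rho$ is continuous and $\rho_0=0$, we get $\rho_t\le2C_2(G+H)<\frac12$ on $[0,t_*]$. As $G<1$, neither stopping condition is reached, and so $t_*=T$. Duhamel's formula now gives $|e_T-\xi|\le C(G+H)^2|Y_T|$. A Taylor expansion of $|\cdot|^s$ at $Y_T$ proves \eqref{eq:taylor}.

If $G+H>\varepsilon_0$, then $R_w\ge-1$ implies $R_w/s-P\ge-C(G+H)$. In both cases, therefore, $R_w/s-P\ge-C\min\{G+H,(G+H)^2\}$. Distinguishing between $H\le G$ and $H>G$ gives \eqref{eq:lower}.
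\end{proof}

\subsection{Displacement of the singular point in the plane}
For $d=3$, we have $H=0$. For $d=2$, the term $H$ measures how far the competitor moves the sink. We control it with the help of the mismatch that such a displacement creates.

\begin{lemma}\label{lem:H}
If $d=2$, then
\[
\int_\Omega\min\{H,H^2\}\dd\pi\le C\mu\|\psi\|_X^2+C\int_\Omega\min\{1,R_w^2\}\dd\pi.
\]
\end{lemma}

\begin{proof}
We may assume that $\psi_0\ne0$. By Lemma~\ref{lem:flow}(iii) and \eqref{eq:time},
\[
\int_0^TDY_{T-t}(Y_t)\dd t=m_0I+O\Bigl(\frac\mu{m(Y_T)}\Bigr),\qquad m_0\coloneqq\int_0^T\e^{-(\Lambda_T-\Lambda_t)}\dd t.
\]
Since $|Y_T|\le C_1|Y_t|$, we have $m(Y_t)\le Cm(Y_T)$. Hence $\Lambda_T-\Lambda_t\le Cm(Y_T)(T-t)$, and $m_0\ge1/(Cm(Y_T))$. It follows that there is $c_2>0$ such that $P\ge c_2H-CG$ whenever
\begin{equation}\label{eq:sector}
Y_T\cdot\psi_0\ge\tfrac12|Y_T||\psi_0|.
\end{equation}
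By \eqref{eq:taylor}, we can choose first $\varepsilon_1>0$ and then $\varepsilon_2,c_3\in(0,1)$, all independent of $\mu$ and $w$, such that
\begin{equation}\label{eq:observe}
\text{\eqref{eq:sector}},\quad\tfrac12\varepsilon_1\le H\le\varepsilon_1,\quad G\le\varepsilon_2\qquad\Longrightarrow\qquad R_w\ge c_3.
\end{equation}

Write $H=\bar H(|Y_T|)$ with $\bar H(r)=|\psi_0|/(r(1+L(r)))$. The density of the image of $\pi$ under $Y_T$ is comparable to $n(r)\coloneqq\omega(r)(1+L(r))r^{-2\sigma}$. By \eqref{eq:delta},
\begin{equation}\label{eq:logder}
r\bar H'/\bar H=-1+O(\mu),\qquad rn'/n=-2\sigma+O(\mu).
\end{equation}

If $\bar H(\frac12)>\varepsilon_1$, then $|\psi_0|\ge\varepsilon_1/2$. In this case, \eqref{eq:omega} and \eqref{eq:hardy} give
\[
\int_\Omega H\dd\pi\le C|\psi_0|\int_0^2\omega(r)r^{-2\sigma}\dd r\le C\mu|\psi_0|\le C\mu\|\psi\|_X^2.
\]

Otherwise, there is $r_1\le\frac12$ with $\bar H(r_1)=\varepsilon_1$. Let $\Sigma$ be the set of all $y$ that satisfy \eqref{eq:sector} and $r_1<|Y_T|<2r_1$. On $\Sigma$, we have $\frac12\varepsilon_1\le H\le\varepsilon_1$. Using \eqref{eq:logder} and $0<2\sigma<1$, we obtain
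\[
\int_\Omega\min\{H,H^2\}\dd\pi\le C\int_0^{r_1}\bar Hn\,r\dd r+C\int_{r_1}^2\bar H^2n\,r\dd r\le Cn(r_1)r_1^2\le C\pi(\Sigma).
\]
By \eqref{eq:observe},
\[
\pi(\Sigma)\le\varepsilon_2^{-2}\int_\Omega G^2\dd\pi+c_3^{-2}\int_\Omega\min\{1,R_w^2\}\dd\pi.
\]
Lemma~\ref{lem:G} completes the proof.
\end{proof}

\subsection{The nonlinearity estimate}

\begin{proposition}\label{prop:P4}
For sufficiently small $\mu$, the triple $(u,f,p)$ from Proposition~\ref{prop:fixed} satisfies \ref{P4}.
\end{proposition}

\begin{proof}
For smooth $w$, we integrate \eqref{eq:lower} with respect to $\pi$ and use \eqref{eq:adjoint} and Lemmas~\ref{lem:G} and \ref{lem:H}. This gives \ref{P4} with $C\mu$ in place of $\alpha/4$. We choose $\mu$ such that $C\mu\le\alpha/4$.

For general $w\in V$, the fields $w_n\coloneqq\e^{\Delta_D/n}w$ are smooth and vanish on $\partial\Omega$. They converge to $w$ in $X$ and uniformly. Since $w$ is log-Lipschitz, their flows converge uniformly as well. Moreover, $|R_{w_n}|\le C\varrho^{-s}\in L^1(\pi)$. The inequality thus passes to the limit by dominated convergence.
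\end{proof}

\section{Consequences for the registration problem}\label{sec:results}

\subsection{Singular minimizers}

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$, $\Omega=(-1,1)^d$, $T,\alpha,\beta,\gamma>0$, $\sigma\in(0,\frac12)$, and $\lambda\in[0,d)$, and let $X$ carry the norm \eqref{eq:norm}. Let $c,s>0$ satisfy
\[
c<2\sigma\gamma,\qquad\kappa=\bigl(d-2\sigma-(4-d)s\bigr)\e^{cT}-(d-\lambda)>0.
\]
Then there are $A>0$, with $A=1$ if $d=3$, and a H\"older continuous $\tar$ such that \eqref{eq:problem} with $\phi_0(x)=A|x|^s$ has a unique global minimizer $\bar v$. It satisfies the growth condition \eqref{eq:growth}, $\bar v(0)=0$, and $|D^2\bar v(x)|\le C/|x|$. As $x\to0$,
\[
D\bar v(x)=c\ln\frac1{|x|}\,\bigl(I+o(1)\bigr),\qquad|\Phi_T^{\bar v}(x)|=|x|^{\e^{-cT}+o(1)}.
\]
In particular, $\Phi_T^{\bar v}$ is not H\"older continuous with any exponent larger than $\e^{-cT}$. If $\kappa>1$ and $s\ge1$, then $\tar$ is Lipschitz continuous.
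\end{theorem}

\begin{proof}
The condition $\kappa>0$ implies $s<a$. Propositions~\ref{prop:fixed} and \ref{prop:P4} provide $u\in\mathcal K$ with \ref{P1}--\ref{P4}, and Lemma~\ref{lem:images} applies. The assertions on $\bar v=-u$ and $\Phi_T^{\bar v}=Y_T^{-1}$ follow from \eqref{eq:class}, \ref{P1}, and \ref{P2}.
\end{proof}

\begin{corollary}\label{cor:cases}
Let $d$, $\Omega$, $T$, $\alpha$, $\beta$, $\sigma$, and the norm be as in Theorem~\ref{thm:main}. In each of the following cases, there are H\"older continuous images for which \eqref{eq:problem} has a unique solution, this solution satisfies \eqref{eq:singularity}, and the optimal transformation is not Lipschitz:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\lambda=0$ and $\gamma T>\tau_*$;
\item $\lambda=2\sigma$ and $\gamma>0$ is arbitrary.
\end{enumerate}
If $\lambda=0$, $d=3$, and $\gamma T>\frac1{2\sigma}\ln\frac4{1-2\sigma}$, then one can take $\phi_0(x)=|x|^2$ and a Lipschitz continuous $\tar$.
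\end{corollary}

\begin{proof}
Choose $c$ sufficiently close to $2\sigma\gamma$. Then take $s$ sufficiently small in (i) and (ii), and $s=2$ for the last assertion.
\end{proof}

\begin{remark}
For small $t$, the decreasing rearrangement of $|\dv\bar v|$ is comparable to $\ln(1/t)$, while that of any function in $L_{\exp}(\Omega)$ is $O(\ln(1/t))$. Hence every Orlicz space on $\Omega$ that contains $\dv\bar v$ contains all of $L_{\exp}(\Omega)$. The Orlicz class in the existence result of \cite{HC} therefore cannot be reduced in general, and a transport theory for unbounded divergence is needed at the optimum itself.
\end{remark}

\subsection{Discretization}
Finite element fields are Lipschitz, which is used in \cite{HC} to obtain a differentiable regularization term. For fixed $\gamma$, this regularity need not be uniform in the mesh size.

\begin{corollary}\label{cor:fem}
Let the images be those of Theorem~\ref{thm:main}. Let $V_h$ be the space of continuous piecewise affine fields vanishing on $\partial\Omega$, for a shape-regular and quasi-uniform family of simplicial meshes with mesh size $h$. Let $v_h$ minimize $F$ over $V_h$. Then $v_h\to\bar v$ in $X$, and there is $C>0$ such that, for small $h$,
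\[
C^{-1}\ln(1/h)\le\|Dv_h\|_{L^\infty(\Omega)}\le C\ln(1/h).
\]
\end{corollary}

\begin{proof}
Let $w_h$ be the nodal interpolant of $\bar v$, and let $E\coloneqq D(w_h-\bar v)$. On elements at distance at least $h$ from the origin, $|D^2\bar v|\le C/|x|$ gives $|E|\le Ch/|x|$. For the other elements, fix $x_h$ with $|x_h|=h$. Then $|\bar v(x)-D\bar v(x_h)x|\le Ch$ on $B_{2h}$, and so $|Dw_h-D\bar v(x_h)|\le C$ on these elements. Altogether,
\[
|E(x)|\le C\ln(1+h/|x|),\qquad\|w_h-\bar v\|_{L^\infty}\le Ch,\qquad|Dw_h|\le(1+\varepsilon)L+C.
\]
In particular, $\|E\|_{L^2}\le Ch^{1/2}$, and \eqref{eq:exp} also holds for $w_h$. Since $|x|^{-2\sigma}\in L^2(\Omega)$, we get $|\Psi_\gamma(w_h)-\Psi_\gamma(\bar v)|\le Ch^{1/2}$.

The jump of $Dw_h$ across a face at distance $r$ from the origin is at most $Ch/(h+r)$. Hence $E$ is bounded in $\mathrm{BV}(\Omega)$, uniformly in $h$. It is also bounded in $L^q(\Omega)$ for each $q<\infty$. H\"older's inequality for its translation differences then shows that $E$ is bounded in $H^{\sigma'}(\Omega)$ for every $\sigma'<\frac12$. By interpolation with the $L^2$ estimate, $\|w_h-\bar v\|_X$ is bounded by a positive power of $h$. The same holds for the difference of the discrepancies, because $\bar v$ is log-Lipschitz and $\phi_0$ is H\"older continuous.

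Thus $F(v_h)\le F(w_h)\le F(\bar v)+Ch^{2\theta}$ for some $\theta>0$, and \eqref{eq:growth} yields $\|v_h-\bar v\|_X\le Ch^\theta$. For $r=h^{2\theta/d}$, the means of $Dv_h$ and $D\bar v$ over $B_r$ therefore differ by at most $C$. The latter mean is $c\ln(1/r)(I+o(1))$, which proves the lower bound.

For the upper bound, let $q=\partial_i(v_h)_j$. By Jensen's inequality, every summand of $\Psi_\gamma$ is nonnegative, and $E_\gamma(\pm q)\ge0$ since $q$ has mean zero. Hence $E_\gamma(\pm q)\le\Psi_\gamma(v_h)\le C$. Since $q$ is constant on elements of volume at least $h^d/C$, we obtain $|q|\le d\gamma\ln(1/h)+C$.
\end{proof}

\subsection{Necessity of the threshold}

\begin{proposition}\label{prop:necessity}
In the setting of Section~\ref{sec:framework}, let $\lambda=0$ and $\phi_0,\tar\in L^\infty(\Omega)$. Let $\bar v$ be a solution of \eqref{eq:problem} that satisfies \eqref{eq:singularity} with $c>0$ and $c\ne2\sigma\gamma$. Then
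\begin{equation}\label{eq:necessary}
d\e^{-cT}\le d-\max\{2\sigma,c/\gamma\},
\end{equation}
and consequently $\gamma T\ge\tau_*$.
\end{proposition}

\begin{proof}
Let $b\coloneqq d\e^{-cT}$, and suppose that \eqref{eq:necessary} fails. A backward trajectory of $\bar v$ can meet $B_r$ within time $T$ only if it starts in a ball of radius $r^{\exp(-cT)+o(1)}$. Adding any $\zeta\in C_c^\infty(B_r)^d$ to $\bar v$ therefore changes the discrepancy by at most $r^{b+o(1)}$ as $r\to0$.

\emph{Case 1: $c<2\sigma\gamma$.} Then $b>a$. Let $\zeta\in C_c^\infty(B_r)^d$ with $|D^j\zeta|\le r^{1-j}$ for $j\le2$, and let $|t|\le1$. We have $\|\zeta\|_X^2\le Cr^a$ and
\[
|\Psi_\gamma(\bar v+t\zeta)-\Psi_\gamma(\bar v)|\le r^{d-c/\gamma+o(1)},\qquad d-c/\gamma>a.
\]
By minimality, there is $\theta>0$ such that $\alpha t(\bar v,\zeta)_X+Ct^2r^a+Cr^{a+2\theta}\ge0$ for all small $r$. Choosing $t=\pm r^\theta$ gives
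\begin{equation}\label{eq:test}
|(\bar v,\zeta)_X|\le Cr^{a+\theta}.
\end{equation}

Let $\Gamma_0$ be the kernel of $(-\Delta)^{-1-\sigma}$ on mean-free functions on the torus. As in Appendix~\ref{app:kernel}, $\nabla\Gamma_0$ is smooth away from the origin, and near the origin it is a multiple of $z|z|^{-a}$ plus a smooth function. Let $\varphi_r$ be a standard mollifier, and let $\chi$ be a fixed cutoff function with small support that equals one near the origin. The field $\zeta_r\coloneqq\chi\nabla(\Gamma_0*\varphi_r)$ satisfies
\[
|D^j\zeta_r(x)|\le C\max\{r,|x|\}^{1-a-j}\qquad\text{for }j\le2.
\]
Applying \eqref{eq:test} to the pieces of a dyadic partition of unity gives $|(\bar v,\zeta_r)_X|\le C\sum_{n\ge0}2^{-n\theta}\le C$.

On the other hand, all derivatives of $(1-\chi)\nabla(\Gamma_0*\varphi_r)$ are bounded uniformly for small $r$. Hence $(-\Delta_D)^{1+\sigma}\zeta_r=\nabla\varphi_r+O(1)$ in $\Omega$. It follows that
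\[
(\bar v,\zeta_r)_X=-\int_\Omega\varphi_r\dv\bar v\dd x+O(1)\to-\infty,
\]
which is a contradiction.

\emph{Case 2: $c>2\sigma\gamma$.} Then both $a$ and $b$ exceed $d-c/\gamma$. Fix a small $\theta>0$ and nonzero, nonnegative functions $\varphi\in C_c^\infty((1,2))$ and $\chi\in C_c^\infty(\R^{d-1})$. For $x=(x_1,x')$, let
\[
\zeta(x)\coloneqq-e_1\,\chi\Bigl(\frac{x'}r\Bigr)\int_0^{x_1}\Bigl(\varphi\Bigl(\frac tr\Bigr)-\varphi\Bigl(\frac{t-r^{1-\theta}}r\Bigr)\Bigr)\dd t.
\]
This field is supported in a set of measure at most $Cr^{d-\theta}$ on which $r\le|x|\le Cr^{1-\theta}$. It satisfies $|D^j\zeta|\le Cr^{1-j}$ for $j\le2$.

When $\zeta$ is added to $\bar v$, the first bump lowers $\int_\Omega\e^{\partial_1\bar v_1/\gamma}\dd x$ by $r^{d-c/\gamma+o(1)}$. The second bump raises it by only $r^{d-(1-\theta)c/\gamma+o(1)}$. All other integrals in $\Psi_\gamma$ change by at most $r^{d-\theta+o(1)}$, and the discrepancy changes by at most $r^{(1-\theta)b+o(1)}$. Furthermore, $\|\zeta\|_X^2\le Cr^{a-\theta}$. For $q>1$ close to one, the H\"older and Gagliardo--Nirenberg inequalities on the torus give
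\[
|(\bar v,\zeta)_X|\le C\|D\bar v\|_{L^{q/(q-1)}}\|D\zeta\|_{L^q}^{1-2\sigma}\|D^2\zeta\|_{L^q}^{2\sigma}\le Cr^{a-2\theta}.
\]
If $\theta$ is small, all these exponents exceed $d-c/\gamma$. Hence $F(\bar v+\zeta)<F(\bar v)$ for small $r$, which is again a contradiction. This proves \eqref{eq:necessary}.

The inequality $\gamma T\ge\tau_*$ is equivalent to $d\e^{-2\sigma\gamma T}\le d-2\sigma$. For $c<2\sigma\gamma$, this follows directly from \eqref{eq:necessary}. For $c>2\sigma\gamma$, the concave function $t\mapsto d(1-\e^{-tT})-t/\gamma$ vanishes at $0$ and is nonnegative at $c$. It is therefore nonnegative at $2\sigma\gamma$.
\end{proof}

\section{Conclusion}
On a cube with the spectral $H^{1+\sigma}$-norm, the relaxed registration problem can have a unique solution whose gradient is exponentially integrable and no better. The optimal transformation is then not bi-Lipschitz, and the discrete Lipschitz constants diverge logarithmically. This happens for the standard least squares discrepancy when $\gamma T>\tau_*$, and for a weighted one for every $\gamma>0$.

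Some questions are not settled here. Proposition~\ref{prop:necessity} excludes only singularities of the form \eqref{eq:singularity} with $c\ne2\sigma\gamma$, so it is not a regularity theorem below the threshold. The images depend on the parameters, in particular on $\gamma$, and we do not know whether both can be chosen smooth. The construction also uses the symmetry of the cube and the kernel of the spectral operator; other domains and other equivalent norms are not treated.

\appendix
\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}
We use the following standard fact \cite[Ch.~VI, \S4]{Stein}. Let $0<t<d$, and let $b\in C^\infty(\R^d)$ be a symbol of order $-t$, that is, $|\partial^\iota b(\xi)|\le C_\iota(1+|\xi|)^{-t-|\iota|}$ for all multi-indices $\iota$. Then the inverse Fourier transform of $b$ is an integrable function bounded by $C|z|^{t-d}$. It is smooth away from the origin and, together with its derivatives, rapidly decreasing at infinity.

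Let $\chi$ be smooth, zero near the origin, and equal to one for $|\xi|\ge1$. Put
\[
b(\xi)\coloneqq\frac{\chi(\xi)}{\alpha|\xi|^{2+2\sigma}+\beta_0(1+|\xi|^2)}.
\]
By Poisson summation, $\Gamma$ is, up to a constant, the periodization of the inverse Fourier transform of $b$. On $\{|z|_\infty\le2\}$, periodization only adds a smooth function. The symbols $\xi_i\xi_jb$ have order $-2\sigma$, which gives the assertions on $D^2\Gamma$.

The difference $\mathrm i\xi b-\alpha^{-1}\mathrm i\xi|\xi|^{-2-2\sigma}$ is the sum of a compactly supported integrable function and a symbol of order $-1-4\sigma$. Since $\vartheta<2\sigma$, the latter also has order $-1-2\sigma-\vartheta$, and $1+2\sigma+\vartheta<d$. The inverse Fourier transform of the difference is therefore $O(|z|^{1-a+\vartheta})$ on bounded sets.

By homogeneity and rotational symmetry, the inverse Fourier transform of $\alpha^{-1}\mathrm i\xi|\xi|^{-2-2\sigma}$ has the form $-kz|z|^{-a}$. Its divergence is $-2\sigma k|z|^{-a}$, and this equals $-\alpha^{-1}$ times the Riesz kernel of order $2\sigma$. Hence $k>0$. \qed

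\begin{thebibliography}{99}
\bibitem{ADH} A.~Ahmad Ali, K.~Deckelnick, and M.~Hinze, Global minima for semilinear optimal control problems, \emph{Comput. Optim. Appl.} 65 (2016).
\bibitem{ANS} L.~Ambrosio, S.~Nicolussi Golo, and F.~Serra Cassano, Classical flows of vector fields with exponential or sub-exponential summability, arXiv:2208.01381.
\bibitem{BC} H.~Bahouri and J.-Y.~Chemin, \'Equations de transport relatives \`a des champs de vecteurs non-lipschitziens et m\'ecanique des fluides, \emph{Arch. Ration. Mech. Anal.} 127 (1994).
\bibitem{BR} B.~Bonnet and F.~Rossi, Intrinsic Lipschitz regularity of mean-field optimal controls, arXiv:1908.04183.
\bibitem{BN} E.~Bru\`e and Q.-H.~Nguyen, Sobolev estimates for solutions of the transport equation and ODE flows associated to non-Lipschitz drifts, arXiv:1905.02995.
\bibitem{CJMO} A.~Clop, R.~Jiang, J.~Mateu, and J.~Orobitg, Linear transport equations for vector fields with subexponentially integrable divergence, arXiv:1502.05303.
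\bibitem{CDL} G.~Crippa and C.~De Lellis, Estimates and regularity results for the DiPerna--Lions flow, \emph{J. Reine Angew. Math.} 616 (2008).
\bibitem{EKN} H.~W.~Engl, K.~Kunisch, and A.~Neubauer, Convergence rates for Tikhonov regularisation of non-linear ill-posed problems, \emph{Inverse Problems} 5 (1989).
\bibitem{GT} A.~Guerra and R.~Tione, A singular minimizer of a smooth strongly polyconvex functional in two dimensions, arXiv:2609.32404.
\bibitem{Haj} P.~Haj\l asz, Sobolev spaces on an arbitrary metric space, \emph{Potential Anal.} 5 (1996).
\bibitem{HC} J.~Haubner and C.~Clason, Well-posedness of an optical flow based optimal control formulation for image registration, arXiv:2507.10188.
\bibitem{Herbst} I.~W.~Herbst, Spectral theory of the operator $(p^2+m^2)^{1/2}-Ze^2/r$, \emph{Comm. Math. Phys.} 53 (1977).
\bibitem{Stein} E.~M.~Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}, Princeton University Press, 1993.
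\bibitem{SY} V.~\v Sver\'ak and X.~Yan, Non-Lipschitz minimizers of smooth uniformly convex functionals, \emph{Proc. Natl. Acad. Sci. USA} 99 (2002).
\end{thebibliography}

\end{document}
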